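\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\jsr}{\operatorname{jsr}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}
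\title{Exact Pole Assignment for Switched Linear Systems\\ by Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback rectification combines prescribed poles in each mode of a switched linear system with stability under arbitrary switching, at the price of common closed-loop eigenvectors. We drop this requirement and characterize when dynamic feedback achieves both objectives. The setting is discrete time, with finitely many modes and the active mode known to the controller. Decay rates are taken above the largest prescribed pole modulus.

One linear matrix inequality (LMI) problem of polynomial size is necessary and sufficient for the existence of a linear output feedback, of any order, that leaves only the prescribed poles in the plant signals and has a common quadratic certificate for decay rate and $\ell_2$-gain. A larger controller makes these poles the entire closed-loop spectrum. For state feedback, linear controllers approach the best decay rate of all causal laws that assign the poles, and an LMI determines this rate up to a factor $\sqrt{n+1}$ in dimension $n$. We also extend the Brasch--Pearson theorem. If all modes are minimal and some linear controller stabilizes under arbitrary switching, then any characteristic polynomials of sufficiently large common degree, with zeros in a fixed disk $|s|\le\rho<1$, can be assigned without losing stability. In a four-dimensional example, the LMI is feasible although every static pole placement is destabilized by switching.
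\end{abstract}

\section{Introduction}

For a single linear system, the pole placement problem is settled. Controllability permits arbitrary poles by state feedback~\cite{Wonham}, and minimality permits arbitrary poles by dynamic output feedback~\cite{BP}. For a switched linear system, these results apply to each mode but say nothing about the effect of switching.

A designer therefore faces two requirements. \emph{Stability under arbitrary switching}, possibly with an $\ell_2$-gain bound, can be certified by a common quadratic Lyapunov function (CQLF) and enforced by LMI synthesis as in~\cite{GA,Packard}. The \emph{transient in each mode} is specified by poles. Standard LMI synthesis handles regions for the poles~\cite{CG}, but not their exact positions. This conflict is the starting point of Gernandt, Schmitz, Honecker, and Worthmann~\cite{GSHW}.

The known ways to meet both requirements impose a common algebraic structure on the closed loop. Feedback rectification asks for common eigenvectors, computed from a model~\cite{HGWTR}, from exact data~\cite{SGHW}, or approximately from noisy data~\cite{GSHW}. Related designs treat a class of single-input systems~\cite{WWS}, simultaneous triangularization~\cite{HB}, and fixed-time stabilization~\cite{PAG}. Such a structure is sufficient for stability, so its absence leaves open whether the two requirements are compatible.

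Dynamic feedback offers more freedom. Hespanha and Morse~\cite{HM} and, for switched plants, Blanchini, Miani, and Mesquine~\cite{BMM} realize given mode-wise compensators so that switching is stable. This fixes the transfer function of each mode. However, the realizations have additional eigenvalues, which are not prescribed and can appear in the plant signals after every switch. For a single system, fixing the poles of the closed-loop response and optimizing its residues is convex~\cite{FHD}, but this gives no Lyapunov function common to several modes.

We characterize when the two requirements can be met by dynamic feedback. The main idea is that the modes need not share eigenvectors. It suffices that their trajectories with the prescribed poles generate a \emph{common Gramian}, and this is a convex condition. For decay rates above the largest pole modulus, we obtain the following results.
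\begin{itemize}
\item Exact pole assignment by linear output feedback, with a CQLF and an $\ell_2$-gain bound certified by it, is equivalent to one LMI problem (Theorem~\ref{thm:lmi}). The poles govern the state and the input from the first instant after each switch. The eigenvalues hidden in the controller can be moved to the prescribed poles as well (Proposition~\ref{prop:hidden}).
\item Arbitrary characteristic polynomials of large degree, with zeros in a fixed smaller disk, can be assigned at a given decay rate if and only if the modes are minimal and some linear controller achieves that rate (Theorem~\ref{thm:bp}). No CQLF is assumed.
\item For state feedback and fixed poles, nonlinear laws with unlimited memory achieve no better rate than linear controllers (Theorem~\ref{thm:causal}). The restriction to a CQLF costs at most a factor $\sqrt{n+1}$ (Corollary~\ref{cor:gap}).
\end{itemize}
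Theorem~\ref{thm:lmi} gives an explicit controller order. Proposition~\ref{prop:hidden} and Theorems~\ref{thm:bp} and~\ref{thm:causal} do not, and for Theorem~\ref{thm:bp} we show that no bound in terms of the dimensions exists.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:lmi} derives the LMI. Section~\ref{sec:spectrum} treats the full closed-loop spectrum, Section~\ref{sec:causal} removes the quadratic certificate, and Section~\ref{sec:example} separates static from dynamic feedback.

\noindent\textbf{Notation}.
Matrices and polynomials are real. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\spec$ for the set of eigenvalues, and $\prec$, $\preceq$ for the order on symmetric matrices. A triple $(A,B,C)$ is \emph{minimal} if it is controllable and observable. The joint spectral radius of $M=(M_q)_q$ is $\jsr M$. We have $\jsr M<\gamma$ if and only if there is a vector norm, real or complex, in which every $M_q$ has induced norm less than $\gamma$~\cite{RS}.

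\section{Problem formulation}\label{sec:problem}
This section specifies the closed loop and what it means to assign its poles.

\subsection{System, controllers, and performance}
Let $\sigma:\mathbb N_0\to\Q:=\{1,\ldots,Q\}$ be arbitrary and write $q=\sigma(k)$. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A_qx_k+B_qu_k+E_qw_k,\qquad e_k=G_qx_k+H_qu_k,\qquad y_k=C_qx_k+J_qw_k,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^m$, disturbance $w_k$, performance output $e_k$, and measurement $y_k$. A \emph{controller} is a system
\[
\xi_{k+1}=A^c_q\xi_k+B^c_qy_k,\qquad u_k=C^c_q\xi_k+D^c_qy_k
\]
of any finite order $\dim\xi\ge0$. We speak of \emph{state feedback} if $C_q=I$ and $J_q=0$. With $z=(x,\xi)\in\R^N$, the closed loop reads
\[
\mat{z_{k+1}\\e_k}=T_q\mat{z_k\\w_k},\qquad\text{where $T_q$ has the leading block }
M_q=\mat{A_q+B_qD_q^cC_q&B_qC_q^c\\B_q^cC_q&A_q^c}.
\]
It is exponentially stable under arbitrary switching if and only if $\jsr M<1$. For $\gamma>0$, we also consider the quadratic certificate
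\begin{equation}\label{eq:perf}
\exists P\succ0:\qquad T_q^\top\diag(P,I)\,T_q\prec\diag(\gamma^2P,I)\quad\text{for all }q\in\Q.
\end{equation}
It implies $\jsr M<\gamma$. For $\gamma\le1$, it makes $z^\top Pz$ a CQLF and bounds the $\ell_2$-gain from $w$ to $e$ by one under arbitrary switching. Other gain bounds follow by scaling $e$, and the signals $w$ and $e$ may be absent.

\subsection{Prescribed poles and modal trajectories}
The desired poles of mode $q$ are the zeros of a nonconstant monic polynomial $p_q(s)=\sum_jp_{q,j}s^j$. Let $\rho_p$ be the largest modulus of a zero of any $p_q$. The space $\T_q$ of \emph{modal trajectories} consists of all sequences $(x_k,u_k)_{k\in\mathbb N_0}$ with
\[
x_{k+1}=A_qx_k+B_qu_k,\qquad\sum_jp_{q,j}\,(x_{k+j},u_{k+j})=0\qquad\text{for all }k.
\]
For simple zeros $\lambda_{q,i}$, these are the trajectories that are linear combinations of the sequences $\lambda_{q,i}^k$.

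\begin{definition}[Pole assignment]
A controller \emph{assigns} $(p_q)$ if, for every $q\in\Q$ and every $z_0\in\R^N$, the response $(x_k,u_k)_k$ to $\sigma\equiv q$ and $w=0$ belongs to $\T_q$. It assigns $(p_q)$ \emph{completely} if, in addition, $\spec M_q$ equals the set of zeros of $p_q$ for every $q$.
\end{definition}

Since $z_0$ is arbitrary, the undisturbed state and input contain no other poles on any interval on which mode $q$ is active, whatever happened before. A static state feedback with $\det(sI-A_q-B_qF_q)=p_q$ assigns $(p_q)$ completely, by the Cayley--Hamilton theorem.

The space $\T_q$ is shift invariant and has finite dimension $\nu_q$. After choosing a basis, each of its elements is $(V_qS_q^k\theta,W_qS_q^k\theta)_k$ for a unique $\theta\in\R^{\nu_q}$, where $S_q$ represents the shift and
\begin{equation}\label{eq:modal}
V_qS_q=A_qV_q+B_qW_q,\qquad p_q(S_q)=0.
\end{equation}
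These matrices are found by linear algebra. Collect the first $\deg p_q$ samples in $\mathsf X,\mathsf U$, and let $\mathsf C$ be the companion matrix of $p_q$. Then $\T_q$ is the solution space of $\mathsf X\mathsf C=A_q\mathsf X+B_q\mathsf U$, so $\nu_q\le(n+m)\deg p_q$. A linear dependence among these equations is a matrix $Z$ with $\mathsf CZ=ZA_q$ and $ZB_q=0$. For controllable $(A_q,B_q)$ this forces $Z=0$, and then $\nu_q=m\deg p_q$.

\begin{lemma}[Intertwining]\label{lem:inter}
(a) If a controller assigns $(p_q)$, then there are $\Theta_q\in\R^{\nu_q\times N}$ with
\[
\Theta_qM_q=S_q\Theta_q,\qquad V_q\Theta_q=\mat{I&0},\qquad W_q\Theta_q=\mat{D_q^cC_q&C_q^c}.
\]
(b) Let matrices $M_q\in\R^{N\times N}$ and $\Theta_q$ satisfy $\Theta_qM_q=S_q\Theta_q$ and $V_q\Theta_q=\Pi$ for all $q$, where $\rank\Pi=n$. Up to a common similarity, the $M_q$ are the closed-loop matrices of a state feedback controller that assigns $(p_q)$.
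\end{lemma}
\begin{proof}
For (a), let $\Theta_qz_0$ be the coordinate vector of the response from $z_0$. For (b), change coordinates so that $\Pi=\mat{I&0}$, and set $u=W_q\Theta_qz$. By \eqref{eq:modal}, $\Pi M_qz=A_qx+B_qu$. The remaining rows of $M_q$ define the update of $\xi$. The response in mode $q$ is $(V_qS_q^k\Theta_qz_0,W_qS_q^k\Theta_qz_0)_k\in\T_q$.
\end{proof}

\section{An LMI characterization of pole assignment}\label{sec:lmi}
This section eliminates the controller and its order from the problem. We use that two matrices of equal size with $\Gamma_1\Gamma_1^\top=\Gamma_2\Gamma_2^\top$ differ by an orthogonal right factor. We also need the following form of Parrott's theorem, a standard tool in gain scheduling~\cite{Packard}.

\begin{lemma}[Contractive completion]\label{lem:parrott}
Let $\mathsf A'\mathsf A'^\top\prec\mathsf A\mathsf A^\top$, $\mathsf B'^\top\mathsf B'\prec\mathsf B^\top\mathsf B$, and $\mathsf A\mathsf B'=\mathsf A'\mathsf B$. Then there is $T$ with $\norm T<1$, $\mathsf AT=\mathsf A'$, and $T\mathsf B=\mathsf B'$.
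\end{lemma}
\begin{proof}
Multiply $\mathsf A,\mathsf A'$ from the left by $(\mathsf A\mathsf A^\top)^{-1/2}$, and $\mathsf B,\mathsf B'$ from the right by $(\mathsf B^\top\mathsf B)^{-1/2}$. In suitable orthonormal bases, $\mathsf A=\mat{I&0}$ and $\mathsf B=\smat{I\\0}$. The equations then prescribe the first block row and the first block column of $T$. These agree in their common block and have norms less than one. By~\cite{Parrott}, the remaining block can be chosen so that $\norm T$ is the larger of the two norms.
\end{proof}

Let the columns of $\cN_q$ form a basis of $\ker\mat{C_q&J_q}$, and define the known matrices
\[
\widehat S_q:=\mat{S_q\\G_qV_q+H_qW_q},\qquad\widehat A_q:=\mat{A_q&E_q\\G_q&0}.
\]
We can now state the main result.

\begin{theorem}[Pole assignment certificate]\label{thm:lmi}
Let $\gamma>\rho_p$. A controller that assigns $(p_q)$ and satisfies \eqref{eq:perf} exists if and only if there are symmetric $X,Y\in\R^{n\times n}$ and, for each $q\in\Q$, a symmetric $K_q\in\R^{\nu_q\times\nu_q}$ and matrices $\Phi_q,L_q,D_q$ such that
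\begin{gather}
V_q\Phi_q=I,\quad W_q\Phi_q=D_qC_q,\quad V_qL_q=B_qD_q,\quad S_q\Phi_q=\Phi_qA_q+L_qC_q,\label{eq:a}\\
V_qK_qV_q^\top=Y,\qquad\mat{K_q&\Phi_q\\\Phi_q^\top&X}\succ0,\label{eq:b}\\
\gamma^{-2}\widehat S_qK_q\widehat S_q^\top+\Psi_q\Psi_q^\top\prec\diag(K_q,I),\qquad
\Psi_q:=\mat{\Phi_qE_q+L_qJ_q\\H_qD_qJ_q},\label{eq:c}\\
\cN_q^\top\big(\widehat A_q^\top\diag(X,I)\widehat A_q-\diag(\gamma^2X,I)\big)\cN_q\prec0.\label{eq:d}
\end{gather}
In this case, the controller can be chosen of order $\max_q\nu_q$.
\end{theorem}

Since $\Psi_q$ is linear in the variables, \eqref{eq:c} is an LMI by a Schur complement. Condition \eqref{eq:d} is void if the kernel is trivial. The modes are coupled only through $X$ and $Y$.

\begin{proof}
Both directions rest on the identities
\begin{equation}\label{eq:two}
\diag(\Theta_q,I)\,T_q=\mat{\widehat S_q\Theta_q&\Psi_q},\qquad
T_q\diag(R,I)\,\cN_q=\diag(R,I)\,\widehat A_q\cN_q.
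\end{equation}

\emph{Necessity.} Take $\Theta_q$ from Lemma~\ref{lem:inter}(a), and put
\[
R:=\mat{I_n\\0},\quad\widetilde L_q:=\mat{B_qD_q^c\\B_q^c},\quad
\Phi_q:=\Theta_qR,\quad L_q:=\Theta_q\widetilde L_q,\quad D_q:=D_q^c.
\]
We have $M_qR=RA_q+\widetilde L_qC_q$, and $w_k$ enters $z_{k+1}$ through $RE_q+\widetilde L_qJ_q$. This gives \eqref{eq:a} and the first identity in \eqref{eq:two}. The second identity holds because $\xi_k=0$ and $y_k=0$ imply $u_k=0$ and $\xi_{k+1}=0$. Together with \eqref{eq:perf}, it shows that $R^\top PR$ satisfies \eqref{eq:d}. Fix $X\succ R^\top PR$ so close to this matrix that \eqref{eq:d} still holds for all $q$, and let $Y:=R^\top P^{-1}R$.

The natural choice $K_q=\Theta_qP^{-1}\Theta_q^\top$ may be singular, so we perturb it without changing $Y$. Since $\gamma>\rho_p$, there is $K_q^0\succ0$ with $K_q^0-\gamma^{-2}S_qK_q^0S_q^\top=I$. For $\eta>0$, set
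\[
Z_q:=P^{-1}-\eta RV_qK_q^0V_q^\top R^\top,\qquad K_q:=\Theta_qZ_q\Theta_q^\top+\eta K_q^0.
\]
As $V_q\Theta_q=R^\top$, we get $V_qK_qV_q^\top=Y$. For small $\eta$ we have $Z_q\succ0$ and $X\succ R^\top Z_q^{-1}R$. Hence
\[
\mat{K_q&\Phi_q\\\Phi_q^\top&X}
=\mat{\Theta_qZ_q^{1/2}\\R^\top Z_q^{-1/2}}\mat{\Theta_qZ_q^{1/2}\\R^\top Z_q^{-1/2}}^\top
+\diag\big(\eta K_q^0,\,X-R^\top Z_q^{-1}R\big)\succ0,
\]
which proves \eqref{eq:b}.

Condition \eqref{eq:perf} says that $\diag(P^{1/2},I)T_q\diag(\gamma^{-1}P^{-1/2},I)$ has norm less than one. The same is true of its transpose. Thus there is $c>0$ such that, for all small $\eta$,
\[
\diag(Z_q,I)-T_q\diag(\gamma^{-2}Z_q,I)\,T_q^\top\succeq cI.
\]
Multiply by $\diag(\Theta_q,I)$ and its transpose, and use \eqref{eq:two}. The right side of \eqref{eq:c} minus the left side is then bounded below by
\[
\diag(0,cI)+\eta\big(\diag(K_q^0,0)-\gamma^{-2}\widehat S_qK_q^0\widehat S_q^\top\big)
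=\mat{\eta I&O(\eta)\\O(\eta)&cI+O(\eta)}.
\]
By a Schur complement, this is positive definite for small $\eta$.

\emph{Sufficiency.} Let $N:=n+\max_q\nu_q$. Factor the block matrix in \eqref{eq:b} as $\Gamma_q\Gamma_q^\top$, where $\Gamma_q=\smat{\Theta_q\\R_q^\top}$ has $N$ columns. Then
\[
\mat{V_q\Theta_q\\R_q^\top}\mat{V_q\Theta_q\\R_q^\top}^\top=\mat{Y&I\\I&X}
\]
does not depend on $q$. After multiplying each $\Gamma_q$ from the right by an orthogonal matrix, we therefore have $V_q\Theta_q=\Pi$ and $R_q=R$ for all $q$. Moreover,
\[
\Pi R=I,\qquad\Theta_q\Theta_q^\top=K_q,\qquad\Theta_qR=\Phi_q,\qquad R^\top R=X.
\]
Apply Lemma~\ref{lem:parrott} with
\[
\mathsf A=\diag(\Theta_q,I),\quad\mathsf A'=\mat{\gamma^{-1}\widehat S_q\Theta_q&\Psi_q},\quad
\mathsf B=\diag(\gamma R,I)\cN_q,\quad\mathsf B'=\diag(R,I)\widehat A_q\cN_q.
\]
Its two inequalities are \eqref{eq:c} and \eqref{eq:d}, and \eqref{eq:a} gives
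\[
\mathsf A'\mathsf B-\mathsf A\mathsf B'=\mat{L_q\\H_qD_q}\mat{C_q&J_q}\cN_q=0.
\]
We obtain $\widetilde T_q$ with $\norm{\widetilde T_q}<1$. The matrices $T_q:=\widetilde T_q\diag(\gamma I_N,I)$ satisfy \eqref{eq:two}, and they satisfy \eqref{eq:perf} with $P=I$.

It remains to show that $(z^+,e)=T_q(z,w)$ is a closed loop of \eqref{eq:plant}. Choose $\Xi\in\R^{(N-n)\times N}$ with $\ker\Xi=\im R$. Since $\Pi R=I$, the vectors $x:=\Pi z$ and $\xi:=\Xi z$ are coordinates on $\R^N$, and $z=Rx+R'\xi$ for some $R'$. Define $y:=C_qx+J_qw$ and
\[
u:=W_q\Theta_qz+D_qJ_qw=W_q\Theta_qR'\xi+D_qy.
\]
The first identity in \eqref{eq:two}, with \eqref{eq:modal} and \eqref{eq:a}, yields $e=G_qx+H_qu$ and
\[
\Pi z^+=V_q\Theta_qz^+=V_qS_q\Theta_qz+(E_q+B_qD_qJ_q)w=A_qx+B_qu+E_qw.
\]
By the second identity, the linear function $\Xi z^+$ of $(x,\xi,w)$ vanishes whenever $\xi=0$ and $y=0$. So it has the form $A_q^c\xi+B_q^cy$, and we have constructed a controller of order $N-n$. For $w=0$ and $\sigma\equiv q$, we have $\Theta_qz_k=S_q^k\Theta_qz_0$ and $(x_k,u_k)=(V_q\Theta_qz_k,W_q\Theta_qz_k)$. Hence the controller assigns $(p_q)$.
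\end{proof}

For state feedback without a gain bound, only the Gramian condition remains, and it can be stated with non-strict inequalities.

\begin{proposition}[Common Gramian]\label{prop:gram}
Let $\gamma>0$ and $\gamma\ge\rho_p$. A state feedback controller that assigns $(p_q)$ and satisfies $M_q^\top PM_q\preceq\gamma^2P$ for some $P\succ0$ and all $q$ exists if and only if there are $Y\succ0$ and $K_q\succeq0$ with
\begin{equation}\label{eq:gram}
V_qK_qV_q^\top=Y,\qquad S_qK_qS_q^\top\preceq\gamma^2K_q\qquad\text{for all }q\in\Q.
\end{equation}
In this case, one can achieve $p_q(M_q)=0$, with $N$ the least even number that is at least $\max_q\rank K_q$.
\end{proposition}
\begin{proof}
For necessity, take $K_q=\Theta_qP^{-1}\Theta_q^\top$ and use $M_qP^{-1}M_q^\top\preceq\gamma^2P^{-1}$.

Conversely, write $K_q=\Theta_q'\Theta_q'^\top$, where $\Theta_q'$ has full column rank $r_q$. The inequality in \eqref{eq:gram} implies $\im S_q\Theta_q'\subset\im\Theta_q'$. Hence $S_q\Theta_q'=\Theta_q'M_q'$ for some $M_q'$, and injectivity of $\Theta_q'$ gives $\norm{M_q'}\le\gamma$ and $p_q(M_q')=0$.

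There is a normal matrix $M_q''$ of size $N-r_q$ with $p_q(M_q'')=0$. If $p_q$ has a real zero $\lambda$, take $\lambda I$. Otherwise $r_q$ is even, and we take copies of the block $\smat{a&b\\-b&a}$ for a zero $a+\mathrm ib$. Put $M_q:=\diag(M_q',M_q'')$ and $\Theta_q:=\mat{\Theta_q'&0}$. Since $(V_q\Theta_q)(V_q\Theta_q)^\top=Y$, an orthogonal change of basis for each $q$ makes $V_q\Theta_q$ independent of $q$. It preserves $\norm{M_q}\le\gamma$ and $p_q(M_q)=0$. Now apply Lemma~\ref{lem:inter}(b).
\end{proof}

\begin{remark}
Let the poles be real and simple. Then we can take $S_q=\diag(\lambda_{q,i}I)_i$, and the $i$th block of $V_q$ spans Moore's space of assignable eigenvectors for $\lambda_{q,i}$~\cite{Moore}. Every block diagonal $K_q\succeq0$ satisfies the inequality in \eqref{eq:gram} with $\gamma=\rho_p$. For such $K_q$, the remaining condition is $\sum_jv_{q,j}v_{q,j}^\top=Y$ with assignable eigenvectors $v_{q,j}$ of mode $q$. Rectification asks for the same $n$ vectors in all modes, whereas here only the sums must agree. The resulting $M_q$ are still normal in common coordinates, which is the property behind the eigenvalue perturbation bound in~\cite[Proposition~9]{GSHW}.
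\end{remark}

Theorem~\ref{thm:lmi} also applies to the noisy data of~\cite{GSHW}. Let $\mathcal Z_q$ stack the recorded states and inputs of mode $q$, let $\mathcal X_q^+$ contain the successor states, and set
\[
\Sigma_q:=\{(A,B):\norm{\mathcal X_q^+-\mat{A&B}\mathcal Z_q}\le\delta_q\},\qquad
\Omega_q:=\delta_q^2I-\mathcal X_q^+(I-\mathcal Z_q^\dagger\mathcal Z_q)(\mathcal X_q^+)^\top,
\]
where $\dagger$ denotes the pseudoinverse.

\begin{corollary}[Noisy data]
Let $\gamma>\rho_p$. For each $q$, assume that $\Sigma_q\ne\emptyset$ and that $\mathcal Z_q$ has full row rank, and put $\mat{A_q&B_q}:=\mathcal X_q^+\mathcal Z_q^\dagger$. The following are equivalent.
\begin{itemize}
\item[(i)] A state feedback controller assigns $(p_q)$ to these models, and one $P\succ0$ satisfies $M^\top PM\prec\gamma^2P$ for the mode-$q$ closed-loop matrix $M$ of every $(A,B)\in\Sigma_q$, $q\in\Q$.
\item[(ii)] For some scalars $\tau_q>0$, conditions \eqref{eq:a}--\eqref{eq:d} are feasible with $C_q=I$, $J_q=0$, $E_q=\tau_q^{-1}\Omega_q^{1/2}$, and $\mat{G_q&H_q}=\tau_q(\mathcal Z_q\mathcal Z_q^\top)^{-1/2}$.
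\end{itemize}
\end{corollary}
\begin{proof}
By~\cite[Lemma~3]{GSHW}, $\Omega_q\succeq0$ and $\Sigma_q$ consists of the matrices $\mat{A_q&B_q}+\Omega_q^{1/2}\Delta(\mathcal Z_q\mathcal Z_q^\top)^{-1/2}$ with $\norm\Delta\le1$. Take the plant in (ii) with $\tau_q=1$. The inequality in (i) means $z^{+\top}Pz^+<\gamma^2z^\top Pz$ for all $(z,w)\ne0$ with $\norm w\le\norm e$. As $e$ is not identically zero, the strict $S$-lemma~\cite{vW} turns this into negative definiteness of $z^{+\top}Pz^+-\gamma^2z^\top Pz+\tau_q^2(\norm e^2-\norm w^2)$ for some $\tau_q\ge0$. Taking $z=0$ shows $\tau_q>0$. After scaling $w$ and $e$ by $\tau_q$, this is \eqref{eq:perf}, and Theorem~\ref{thm:lmi} applies.
\end{proof}

\noindent For fixed $\tau_1,\ldots,\tau_Q$, condition (ii) is an LMI problem.

\section{Assignment of all closed-loop eigenvalues}\label{sec:spectrum}
We now assign the whole spectrum. The tool is a compensator that is small on a circle, and hence harmless for switching, but strong enough inside it to move every eigenvalue.

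\begin{lemma}[Pole placement by weak coupling]\label{lem:weak}
Let $0\le\rho<\gamma_0$ and $\varepsilon>0$. Let $(A,B,C)$ be minimal of order $n\ge1$, with $\spec A\subset\{|s|<\gamma_0\}$. Then there is $N_0$ such that every monic $\chi$ of degree $N\ge N_0$ with all zeros in $\{|s|\le\rho\}$ is the characteristic polynomial of a matrix
\[
\mat{A+BdC&Bc\\bC&a}\qquad\text{with}\quad\norm a\le\gamma_0,\quad\norm b,\norm c,\norm d\le\varepsilon.
\]
\end{lemma}
\begin{proof}
By scaling, assume $\gamma_0=1$. For a minimal triple, $A+BdC$ is cyclic for some $d$~\cite{BP}, and hence for all $d$ outside a proper algebraic set. Fix such a $d$ with $\norm d\le\varepsilon$, so small that $A':=A+BdC$ has its spectrum in $\{|s|<\rho'\}$ for some $\rho'<1$. By cyclicity, there are unit vectors $f,g$ such that $(A',Bf,g^\top C)$ is minimal~\cite{BP,Wonham}. Its transfer function is $\beta/\alpha$, where $\alpha=\det(sI-A')$ and $\beta$ are coprime and $\deg\beta<n$. All constants below are independent of $\chi$ and $N>2n$.

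Factor $\chi=\chi_0\chi_1$ into real monic polynomials with $\deg\chi_0=2n$. Let $\chi_1^\#(s):=\prod(1-\bar\lambda s)$, where $\lambda$ runs through the zeros of $\chi_1$ with multiplicity. The Blaschke product $\chi_1/\chi_1^\#$ has modulus one on the unit circle. On $\{|s|\le\rho'\}$, each of its factors has modulus at most $\vartheta:=(\rho+\rho')/(1+\rho\rho')<1$. Therefore
\[
|\chi(s)/\chi_1^\#(s)|\le4^n\vartheta^{N-2n}\qquad\text{for }|s|\le\rho'.
\]
Let $t$ be the polynomial of degree less than $n$ that interpolates $-\chi/(\chi_1^\#\beta)$ at the zeros of $\alpha$, with multiplicities. It is real by uniqueness. Its coefficients are fixed linear functions of the values and derivatives of $\chi/\chi_1^\#$ at these zeros. By Cauchy's estimates, they are $O(\vartheta^N)$.

Set $h:=\chi_1^\#t$, so that $\deg h<N-n$. By construction, $\alpha$ divides $\chi+\beta h$. Hence $r:=(\chi+\beta h)/\alpha$ is monic of degree $N-n$, and
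\begin{equation}\label{eq:dioph}
\alpha r-\beta h=\chi.
\end{equation}
On the unit circle, $|h/\chi|=|t/\chi_0|\le(1-\rho)^{-2n}|t|=O(\vartheta^N)$. For large $N$, Rouch\'e's theorem thus places all zeros of $\chi+\beta h$, and so those of $r$, in the open unit disk. Moreover, on the unit circle,
\[
\Big|\frac hr\Big|=\Big|\frac{\alpha\,h/\chi}{1+\beta h/\chi}\Big|=O(\vartheta^N),
\]
which is less than $\varepsilon^2$ for large $N$.

Realize $h/r=c'(sI-a)^{-1}b'$ with $a$ the companion matrix of $r$. By the strict bounded real lemma (see, e.g.,~\cite{GA}), a stable realization of a transfer function of $H_\infty$-norm less than one is similar to a realization whose system matrix has norm less than one. So we may assume $\big\lVert\smat{a&b'/\varepsilon\\c'/\varepsilon&0}\big\rVert<1$. Then $b:=b'g^\top$ and $c:=fc'$ satisfy the bounds, and the characteristic polynomial is the left side of \eqref{eq:dioph}.
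\end{proof}

We apply the lemma twice in the same way. Suppose that a controller satisfies $\jsr M<\gamma$ or \eqref{eq:perf}, and let $\rho<\gamma$. Fix $\gamma_0$ with $\max\{\rho,\jsr M\}<\gamma_0<\gamma$, and a norm $\norm\cdot_*$ in which all $M_q$ have induced norm at most $\gamma_0$. Add a decoupled controller state $\zeta_{k+1}=a_q\zeta_k$ with $\norm{a_q}\le\gamma_0$. The enlarged loop retains the respective property, with certificate $\max\{\norm z_*,\norm\zeta\}$ or $\diag(P,I)$. The margin depends neither on the $a_q$ nor on $\dim\zeta$.

The couplings $b_q,c_q,d_q$ used below change the enlarged matrices $T_q$ by $O(\varepsilon)$ in norm, again uniformly in $\dim\zeta$. Hence we can first fix $\varepsilon>0$ so that the property is preserved, and then invoke Lemma~\ref{lem:weak}. We call such $\gamma_0$ and $\varepsilon$ \emph{admissible}.

\begin{proposition}[Complete assignment]\label{prop:hidden}
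Let $\gamma>\rho_p$. If a controller assigns $(p_q)$ with $\jsr M<\gamma$, then some controller assigns $(p_q)$ completely with $\jsr M<\gamma$. The same holds with \eqref{eq:perf} in place of $\jsr M<\gamma$.
\end{proposition}
\begin{proof}
Take $\Theta_q$ from Lemma~\ref{lem:inter}(a). After appending a decoupled controller state with zero dynamics, we may assume $n_q:=\dim\ker\Theta_q\ge1$. Let the columns of $U_q$ be an orthonormal basis of $\ker\Theta_q$. This kernel is $M_q$-invariant, so $M_qU_q=U_qM_q^0$ for some $M_q^0$. The first $n$ rows of $U_q$ vanish because $V_q\Theta_q=\mat{I&0}$.

Let $\ell$ be large with $N+\ell$ even. If $p_q$ has no real zero, then the $S_q$-invariant space $\im\Theta_q$ has even dimension, so $n_q+\ell$ is even. In every case, there is a monic $\chi_q$ of degree $n_q+\ell$ with the same set of zeros as $p_q$. Apply Lemma~\ref{lem:weak} to $(M_q^0,I,I)$ and $\chi_q$, with $\rho=\rho_p$ and admissible $\gamma_0,\varepsilon$. Introduce the state
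\[
\zeta_{k+1}=a_q\zeta_k+b_qU_q^\top z_k,
\]
and add $U_q(c_q\zeta_k+d_qU_q^\top z_k)$ to $z_{k+1}$. These changes read and modify only controller states, so they define a controller, with the same formula for $u$.

The new closed-loop matrix $M_q'$ satisfies $\mat{\Theta_q&0}M_q'=S_q\mat{\Theta_q&0}$. Hence $(p_q)$ is still assigned. On $\ker\mat{\Theta_q&0}$, the matrix $M_q'$ acts as $\smat{M_q^0+d_q&c_q\\b_q&a_q}$, whose characteristic polynomial is $\chi_q$. On the quotient space it is annihilated by $p_q$. So its spectrum is the set of zeros of $p_q$.
\end{proof}

In particular, \eqref{eq:a}--\eqref{eq:d} also characterize complete assignment with \eqref{eq:perf}. The second application is a switched version of the theorem of Brasch and Pearson~\cite{BP}.

\begin{theorem}[Arbitrary pole assignment]\label{thm:bp}
Let $0<\rho<\gamma$. The following are equivalent.
\begin{itemize}
\item[(i)] Every $(A_q,B_q,C_q)$ is minimal, and some controller achieves $\jsr M<\gamma$.
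\item[(ii)] There is $N_0$ such that, for all $N\ge N_0$ and all monic $\chi_1,\ldots,\chi_Q$ of degree $N$ with zeros in $\{|s|\le\rho\}$, some controller achieves $\jsr M<\gamma$ and $\det(sI-M_q)=\chi_q$ for all $q$.
\end{itemize}
The equivalence also holds with \eqref{eq:perf} in place of $\jsr M<\gamma$.
\end{theorem}
\begin{proof}
An uncontrollable or unobservable eigenvalue of mode $q$ is an eigenvalue of $M_q$ for every controller. Choosing $\chi_q=s^N$ and then $\chi_q=(s-\rho)^N$ shows that (ii) implies (i).

Assume (i), and let $M_q$ belong to the given controller. The triple $(M_q,\diag(B_q,I),\diag(C_q,I))$ arises by static output feedback from the minimal triple $(\diag(A_q,0),\diag(B_q,I),\diag(C_q,I))$, so it is minimal. Apply Lemma~\ref{lem:weak} to it with admissible $\gamma_0,\varepsilon$, and take the largest $N_0$ over all modes. Introduce $\zeta_{k+1}=a_q\zeta_k+b_q\smat{y_k\\\xi_k}$, and add $c_q\zeta_k+d_q\smat{y_k\\\xi_k}$ to $\smat{u_k\\\xi_{k+1}}$. The new closed-loop matrices are those of the lemma, so they have the characteristic polynomials $\chi_q$.
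\end{proof}

\section{Stability beyond quadratic Lyapunov functions}\label{sec:causal}
We return to fixed polynomials $p_q$ and compare linear controllers with all possible ones. Throughout this section, the state is measured and $w=0$.

A \emph{causal law} is $u_k=\varphi_k(x_0,\ldots,x_k,\sigma(0),\ldots,\sigma(k))$ with arbitrary functions $\varphi_k$. It assigns $(p_q)$ if all its trajectories satisfy
\begin{equation}\label{eq:tail}
\sigma(j)=q\text{ for all }j\ge k\quad\Longrightarrow\quad(x_{k+j},u_{k+j})_{j\in\mathbb N_0}\in\T_q.
\end{equation}
By causality, this also constrains every finite interval on which $\sigma$ is constant. Let $\gamma^\star\in[\rho_p,\infty]$ be the infimum of all $\gamma>\rho_p$ for which such a law achieves $\norm{x_k}\le c\gamma^k\norm{x_0}$, with $c$ independent of $k$, $x_0$, and $\sigma$.

Without pole constraints, a value function yields a control Lyapunov norm~\cite{ADG}, and polyhedral norms yield linear dynamic controllers~\cite{BMS}. We apply both ideas to modal trajectories.

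\begin{theorem}[Linear controllers suffice]\label{thm:causal}
For $\gamma>\rho_p$, the following are equivalent.
\begin{itemize}
\item[(i)] $\gamma^\star<\gamma$.
\item[(ii)] There are $\gamma_0\in(\rho_p,\gamma)$ and a norm $\norm\cdot_*$ on $\R^n$ such that, for all $q\in\Q$ and $x\in\R^n$, some $\theta\in\R^{\nu_q}$ satisfies
\begin{equation}\label{eq:norm}
V_q\theta=x,\qquad\norm{V_qS_q^k\theta}_*\le\gamma_0^k\norm x_*\quad\text{for all }k\in\mathbb N_0.
\end{equation}
\item[(iii)] A state feedback controller assigns $(p_q)$ completely with $\jsr M<\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
A controller started at $\xi_0=0$ is a causal law, so (iii) implies (i).

Assume (i). Choose $\rho_p<\gamma_1<\gamma_0<\gamma$ such that the rate $\gamma_1$ is achieved. By a \emph{family} we mean a collection of plant trajectories $(x^\sigma,u^\sigma)$, one for each $\sigma$, with a common initial state, such that \eqref{eq:tail} holds and $u_k^\sigma$ depends only on $\sigma(0),\ldots,\sigma(k)$. The families form a vector space. Hence
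\[
\norm x_*:=\inf\Big\{\sup_{\sigma,k}\gamma_1^{-k}\norm{x_k^\sigma}:\ (x^\sigma,u^\sigma)_\sigma\text{ is a family starting at }x\Big\}
\]
is absolutely homogeneous and subadditive. As $\norm x\le\norm x_*\le c\norm x$, it is a norm. Given $x$, choose a family whose supremum is at most $(\gamma_0/\gamma_1)\norm x_*$, and let $\theta$ represent its member for $\sigma\equiv q$. For $k\ge1$, the members with $\sigma(0)=\dots=\sigma(k-1)=q$, shifted by $k$ steps, form a family starting at $V_qS_q^k\theta$. Thus $\norm{V_qS_q^k\theta}_*\le\gamma_1^{k-1}\gamma_0\norm x_*$, which gives (ii).

Assume (ii). The seminorm $\sup_k\gamma_0^{-k}\norm{V_qS_q^k\theta}_*$ is finite because $\gamma_0>\rho_p$. We may choose $\theta$ in \eqref{eq:norm} from a fixed complement of its kernel, and then $\norm\theta\le c'\norm x_*$ for a constant $c'$. Consequently, for small $\delta>0$, the norm
\[
|\theta|_q:=\sup_{k\ge0}\gamma_0^{-k}\max\big\{\norm{V_qS_q^k\theta}_*,\ \delta\norm{S_q^k\theta}\big\}
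\]
has two properties: $|S_q\theta|_q\le\gamma_0|\theta|_q$, and $V_q$ maps its unit ball onto the unit ball of $\norm\cdot_*$.

Fix $\kappa>1$ with $\kappa\gamma_0<\gamma$. For each $q$, choose finitely many points in the unit ball of $|\cdot|_q$ whose convex hull contains the ball of radius $1/\kappa$. List the points of all modes as $\theta_1,\ldots,\theta_N$, where $\theta_j$ belongs to mode $q_j$. Let $\Pi$ have the columns $V_{q_j}\theta_j$. If $q_j=q$, let the $j$th column of $\Theta_q$ be $\theta_j$. Otherwise, let it be a preimage of $V_{q_j}\theta_j$ under $V_q$ in the unit ball of $|\cdot|_q$.

Then $V_q\Theta_q=\Pi$, and every $\theta\in\R^{\nu_q}$ equals $\Theta_qv$ for some $v$ with $\norm v_1\le\kappa|\theta|_q$. In particular, $\rank\Pi=n$. Representing the columns of $S_q\Theta_q$ in this way gives $S_q\Theta_q=\Theta_qM_q$, where $M_q$ has induced $1$-norm at most $\kappa\gamma_0<\gamma$. Lemma~\ref{lem:inter}(b) and Proposition~\ref{prop:hidden} now yield (iii).
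\end{proof}

As for the joint spectral radius~\cite{BNT}, John's theorem bounds the loss caused by a quadratic certificate. The additional difficulty here is that the Gramians of all modes must agree exactly.

\begin{corollary}[Accuracy of the LMI]\label{cor:gap}
Let $\gamma_{\mathrm{LMI}}$ be the infimum of all $\gamma>\rho_p$ for which \eqref{eq:gram} has a solution $Y\succ0$, $K_q\succeq0$. Then $\gamma^\star\le\gamma_{\mathrm{LMI}}\le\sqrt{n+1}\,\gamma^\star$.
\end{corollary}
\begin{proof}
The first inequality follows from Proposition~\ref{prop:gram}. For the second, let \eqref{eq:norm} hold with some $\gamma_0>\rho_p$. By Theorem~\ref{thm:causal}, it suffices to solve \eqref{eq:gram} for every $\gamma>\sqrt{n+1}\,\gamma_0$.

By John's theorem~\cite{John}, there are coordinates in which $\norm\cdot\le\norm\cdot_*$ and $I=\sum_jc_jv_jv_j^\top$, with $c_j>0$ and $\norm{v_j}=\norm{v_j}_*=1$. Note that $\sum_jc_j=n$. Fix $q$, let $\theta_j$ satisfy \eqref{eq:norm} for $x=v_j$, and set $\Phi:=\sum_jc_j\theta_jv_j^\top$ and $\Phi^{(k)}:=V_qS_q^k\Phi$. Then $\Phi^{(0)}=I$, and the Cauchy--Schwarz inequality gives
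\[
\norm{\Phi^{(k)}x}\le\gamma_0^k\sum_jc_j|v_j^\top x|\le\sqrt n\,\gamma_0^k\norm x.
\]
The linear map $\mathcal L(Z):=\sum_{k\ge1}\gamma^{-2k}\Phi^{(k)}Z\Phi^{(k)\top}$ preserves the semidefinite order, and
\[
\mathcal L(I)\preceq\frac{n\gamma_0^2}{\gamma^2-\gamma_0^2}\,I\prec I.
\]
Hence the series $Z:=\sum_{j\ge0}\mathcal L^{2j}(I-\mathcal L(I))$ converges, $Z\succeq0$, and $Z+\mathcal L(Z)=I$. The matrix $K_q:=\sum_{k\ge0}\gamma^{-2k}(S_q^k\Phi)Z(S_q^k\Phi)^\top$ therefore solves \eqref{eq:gram} with $Y=I$.
\end{proof}

\section{Example}\label{sec:example}
\emph{Setup.} Let $0<\mu<1$ and $0<\varepsilon\le1/4$. We consider state feedback for the two controllable modes
\[
A_1=\mat{\mu I_2&\varepsilon I_2\\0&0},\qquad A_2=\mat{0&I_2\\0&0},\qquad B_1=B_2=\mat{0\\I_2},
\]
so that $n=4$ and $m=2$.

\emph{Specification.} Each mode shall be deadbeat, that is, $p_1=p_2=s^4$.

\emph{Static feedback.} Let static gains assign these poles, so that $M_1$ is nilpotent. Let $\gamma>\jsr M$, and take a norm on $\C^4$ in which both $M_q$ have induced norm at most $\gamma$. The matrix $D:=\mu I-M_1+\varepsilon M_2$ has two zero rows and induced norm at most $\beta:=\mu+\gamma+\varepsilon\gamma$. Thus $f(t):=\det(D-t\varepsilon M_2)$ is divisible by $t^2$, and
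\[
f(1)=\mu^4,\qquad|f(t)|\le(\beta+|t|\varepsilon\gamma)^4.
\]
The maximum principle for $f(t)/t^2$ on $|t|\le\beta/(\varepsilon\gamma)$ gives $\mu^2\le4\varepsilon\gamma\beta$. For $\gamma\le\mu/(4\sqrt\varepsilon)$, the right side is at most $\frac{13}{16}\mu^2$, a contradiction. Hence every static design has $\jsr M\ge\mu/(4\sqrt\varepsilon)$.

\emph{Dynamic feedback.} We solve \eqref{eq:gram} for $\gamma:=\mu\varepsilon^{-1/4}$. A modal trajectory with coordinates $\theta$ gives the solution $K=\sum_k\gamma^{-2k}(S_q^k\theta)(S_q^k\theta)^\top$ of the inequality, with Gramian $V_qKV_q^\top=\sum_k\gamma^{-2k}x_kx_k^\top$. Such solutions can be added. The plant consists of two identical planar systems, so we treat one of them.

In mode~1, the states $(1,0)$, $(\mu,0)$, $(\mu^2,0)$, $(\mu^3,-\gamma^4)$, followed by zeros, form a modal trajectory. With $\omega:=\mu/\gamma$ and $v:=(\omega^3,-\gamma)^\top$, its Gramian is
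\[
Y_0=\diag(1+\omega^2+\omega^4,0)+vv^\top\succ0.
\]
In mode~2, the trajectories $v,(-\gamma,0),0,\ldots$ and $(\sqrt{\omega^2+\omega^4},0),0,\ldots$ have Gramians that add up to $Y_0$. Hence \eqref{eq:gram} holds with $Y=Y_0\otimes I_2$. Since $\nu_q=8$, Proposition~\ref{prop:gram} gives a controller of order at most four with $M_q^4=0$ and $\jsr M\le\mu\varepsilon^{-1/4}$.

\emph{Results.} For $\mu=1/20$ and $\varepsilon=10^{-4}$, every static design has $\jsr M\ge5/4$, whereas the dynamic design has a CQLF with rate $1/2$. For $\mu=\varepsilon^{1/3}$ and $\varepsilon\to0$, the static rate tends to infinity and the dynamic rate tends to zero.

\emph{Controller order.} The matrices $A_q$ are upper triangular, so $u=0$ gives $\jsr M=\mu$, and Theorem~\ref{thm:bp} applies with $\gamma=1$. Suppose that a controller achieves $\jsr M<1$ and $\det(sI-M_1)=s^N$. The argument above, on $|t|\le1/\varepsilon$, gives $\mu^N\le\varepsilon^24^N$. Thus $N\ge2\log(1/\varepsilon)/\log(4/\mu)$, and $N_0$ cannot be bounded in terms of $\rho$, $\gamma$, $Q$, and the plant dimensions alone.

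\section{Conclusion}
With dynamic feedback, prescribed poles in every mode and a common quadratic certificate are compatible exactly when an LMI problem is feasible. A common Gramian takes the place of the common eigenvectors of rectification. For minimal modes and sufficiently large order, a decay rate or quadratic performance level that a linear controller achieves strictly remains achievable with arbitrary poles in a smaller disk. We have not characterized what static feedback can achieve, and our results without a CQLF for fixed poles are restricted to state feedback.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system (Claude).

\begin{thebibliography}{99}
\bibitem{Wonham} W.~M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.
\bibitem{BP} F.~M. Brasch and J.~B. Pearson, ``Pole placement using dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~15, 1970.
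\bibitem{GA} P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4, 1994.
\bibitem{Packard} A.~Packard, ``Gain scheduling via linear fractional transformations,'' \emph{Syst. Control Lett.}, vol.~22, 1994.
\bibitem{CG} M.~Chilali and P.~Gahinet, ``$H_\infty$ design with pole placement constraints: An LMI approach,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{GSHW} H.~Gernandt, P.~Schmitz, M.~C. Honecker, and K.~Worthmann, ``Data informativity for robust feedback rectification of switched linear systems,'' arXiv:2611.27278, 2026.
\bibitem{HGWTR} M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk, and J.~Reger, ``Feedback rectifiable pairs and stabilization of switched linear systems,'' arXiv:2308.10591, 2023.
\bibitem{SGHW} P.~Schmitz, H.~Gernandt, M.~C. Honecker, and K.~Worthmann, ``Data informativity for feedback rectification of switched linear systems,'' arXiv:2607.19578, 2026.
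\bibitem{WWS} K.~Wulff, F.~Wirth, and R.~Shorten, ``A control design method for a class of switched linear systems,'' \emph{Automatica}, vol.~45, 2009.
\bibitem{HB} H.~Haimovich and J.~H. Braslavsky, ``Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{PAG} F.~Picchiotti, T.~Alves Lima, and A.~Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.
\bibitem{HM} J.~P. Hespanha and A.~S. Morse, ``Switching between stabilizing controllers,'' \emph{Automatica}, vol.~38, 2002.
\bibitem{BMM} F.~Blanchini, S.~Miani, and F.~Mesquine, ``A separation principle for linear switching systems and parametrization of all stabilizing controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{FHD} M.~W. Fisher, G.~Hug, and F.~D\"orfler, ``Approximation by simple poles -- Part II: System level synthesis beyond finite impulse response,'' arXiv:2203.16765, 2022.
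\bibitem{RS} G.-C. Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, 1960.
\bibitem{Parrott} S.~Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol.~30, 1978.
\bibitem{Moore} B.~C. Moore, ``On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.
\bibitem{vW} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{ADG} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.
\bibitem{BMS} F.~Blanchini, S.~Miani, and C.~Savorgnan, ``Stability results for linear parameter varying and switching systems,'' \emph{Automatica}, vol.~43, 2007.
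\bibitem{BNT} V.~D. Blondel, Y.~Nesterov, and J.~Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol.~394, 2005.
\bibitem{John} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948.
\end{thebibliography}
\end{document}
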